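\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W_N}
\newcommand{\piR}{\pi^{\rm R}}
\newcommand{\piA}{\pi^{\rm AR}}
\newcommand{\piS}{\pi^{\rm S}}
\newcommand{\om}{\omega}
\newcommand{\ka}{\kappa}
\newcommand{\mi}{\mathrm i}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\begin{center}
{\large\bf UNIFORM PROPRIETY AND CONVERGENCE OF APPROXIMATE\\ REFERENCE PRIORS FOR GAUSSIAN RANDOM FIELDS}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
De Oliveira and Han proposed a spectral approximation to the reference prior of the range parameter $\vartheta$ of a Gaussian random field. For planar Mat\'ern fields they proved that, on each fixed auxiliary grid, this prior is proper with an $O(\vartheta^{-3})$ tail. They also remarked that it does not appear to converge to the exact reference prior. We strengthen their theorem to bounds that are uniform in the grid, hold in dimensions $d\le3$, and allow an unknown nugget and an unknown smoothness in a compact interval. When the range is the only unknown correlation parameter, the tail bound is two--sided: the density has order $\vartheta^{-1-d/2}$ until $\vartheta$ reaches the diameter of the grid. We then prove that, for lattice designs in regions of general shape, the approximate and exact priors converge in total variation to the same proper limit, the exact prior being truncated when necessary. For the range parameter in the plane, their distance has exact order $n^{-1/2}\log n$.
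\end{abstract}

\section{Introduction}

A Bayesian analysis of geostatistical data needs a prior for the covariance parameters, and the choice is delicate because the integrated likelihood need not vanish as the range grows. \citet{BDS} recommended the reference prior for this purpose. Their analysis was extended to several range parameters by \citet{Paulo} and to models with a nugget by \citet{KP} and \citet{Ren}. \citet{Mure} completed the proof of posterior propriety for smooth isotropic correlation functions and obtained tail rates for the prior. \citet{GD} give a recent review.

Each evaluation of the reference prior costs $O(n^3)$ operations for a sample of size $n$. \citet{DH} therefore applied the reference prior algorithm to a spectral approximation of the field on an auxiliary regular grid. Their main result (Theorem 2 and Corollary 2 there) states that the resulting prior of the Mat\'ern range $\vartheta$ is $O(\vartheta^{-3})$ at infinity and proper, and that the posterior is proper. \citet{HD} obtained propriety results for an approximate reference prior with unknown smoothness. The bound of \citet{DH} has an unspecified dependence on the grid, so it does not prevent the mass of the prior from escaping as the grid grows. The agreement with the exact prior was assessed numerically, and in their Section 7 the authors doubted that any strict convergence holds. They also proposed the extension to an unknown nugget as further work.

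This article makes three contributions. Theorem \ref{t:proper} establishes propriety uniformly in the auxiliary grid, with or without a nugget, and determines the order of the prior of the range. Theorem \ref{t:conv} shows that the exact and approximate priors do merge in total variation for lattice designs, provided that the auxiliary grid has the spacing of the design and the number of aliasing terms grows. Theorem \ref{t:rate} gives a rate and shows that it cannot be improved in the plane.

At a fixed parameter value, the approximation of the Fisher information by a spectral integral is classical; see \citet{Whittle}, \citet{GS}, \citet{Guyon}, \citet{KM} and the survey by \citet{GST}. \citet{Cas} obtains a first order version under infill asymptotics for the consistently estimable parameters, which exclude the Mat\'ern range when $d\le3$. To compare priors we need estimates over the whole parameter space, including ranges for which the spectral density is nearly singular. Our proof uses two familiar tools, the extremal characterization of Christoffel functions \citep{Nevai} and tapering \citep{DK}.

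\subsection{The Data and the Model}

Let $d\in\{1,2,3\}$. Data observed at a design $\cS=\{\mathbf s_1,\dots,\mathbf s_n\}\subset\mathbb R^d$ of distinct points follow the model
\[
z\sim{\rm N}\big(X\beta,\ \sigma^2(\Sigma+\eta I_n)\big),\qquad
\Sigma_{ij}=K(\ka|\mathbf s_i-\mathbf s_j|),\qquad
K(r)=\frac{r^\nu\mathcal K_\nu(r)}{2^{\nu-1}\Gamma(\nu)},
\]
where $\ka=2\sqrt\nu/\vartheta$ and $\mathcal K_\nu$ is the modified Bessel function of the second kind. The matrix $X$ has full column rank $p<n$ and its first column is an intercept.

The vector $\psi$ of unknown correlation parameters always contains the range $\vartheta>0$. It may also contain the relative nugget $\eta>0$, the smoothness $\nu\in[\nu_0,\nu_1]\subset(0,\infty)$, or both. If $\eta$ is not in $\psi$ then $\eta=0$, and if $\nu$ is not in $\psi$ then $\nu_0=\nu_1=\nu$. The case $\psi=\vartheta$, treated by \citet{DH} for $d=2$, is called the {\it basic model}.

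The symbols $\lesssim$ and $\asymp$ denote one-- and two--sided bounds up to positive constants. Unless stated otherwise, constants and thresholds depend only on $d,p,\nu_0,\nu_1$ and the constant $c_0$ in assumption (D) below.

\section{Reference Priors}

\subsection{The Exact Prior}

Let the columns of $W$ be an orthonormal basis of $\ker X^\top$ and put $\Sigma^W=W^\top(\Sigma+\eta I_n)W$. The reference prior that treats $(\sigma^2,\psi)$ as the parameter of interest is $\piR(\psi)/\sigma^2$, where \citep{BDS,Paulo,Ren}
\begin{equation}\label{e:ref}
\piR(\psi)=\det(J/n)^{1/2},\qquad J_{ij}=\tr(B_iB_j)-\frac{\tr B_i\,\tr B_j}{n-p},
\end{equation}
with $B_i=(\Sigma^W)^{-1/2}(\partial\Sigma^W/\partial\psi_i)(\Sigma^W)^{-1/2}$. The division by $n$ only fixes a multiplicative constant. Formula \eqref{e:ref} transforms as a density, and the argument of a prior indicates the parametrization in use. For an integrable $\pi$ we write $\bar\pi=\pi/\int\pi$.

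Under any prior $\pi(\psi)/\sigma^2$, the posterior of $\psi$ is proportional to $\pi(\psi)$ times
\begin{equation}\label{e:lik}
L^{\rm I}(\psi;y)=\det(\Sigma^W)^{-1/2}\{y^\top(\Sigma^W)^{-1}y\}^{-(n-p)/2},\qquad y=W^\top z/|W^\top z| .
\end{equation}
Integration in polar coordinates shows that \eqref{e:lik} is the density of $y$ with respect to the uniform distribution on the sphere.

\subsection{The Spectral Approximation}

We take the spacing of the auxiliary grid as the unit of length. The grid has $M=N^d$ points, with $N$ even, and its frequencies are $\cW=(2\pi/N)\{-N/2+1,\dots,N/2\}^d$. Put $a=\nu+d/2$ and $c_\nu=(4\pi)^{d/2}\Gamma(a)/\Gamma(\nu)$. For a truncation level $T\in\{0,1,\dots,\infty\}$ define
\[
F_T(\om)=\sum_{l\in\mathbb Z^d,\ |l|_\infty\le T}(\ka^2+|\om+2\pi l|^2)^{-a},\qquad f_T=c_\nu\ka^{2\nu}F_T .
\]
The subscript is dropped when $T=\infty$. Then $f(\om)=\sum_{x\in\mathbb Z^d}K(\ka|x|)e^{\mi x\cdot\om}$ is the aliased spectral density with respect to the uniform distribution $m$ on $[-\pi,\pi]^d$.

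Let $X_1$ hold the coordinates, in the real orthonormal Fourier basis, of the covariates evaluated on the auxiliary grid. It is assumed to have rank $p$. Its first column is supported on the zero frequency. Following \citet{DH}, the {\it approximate reference prior} $\piA$ is given by \eqref{e:ref} with $n$, $X$ and $\Sigma$ replaced by $M$, $X_1$ and ${\rm diag}(f_T(\om):\om\in\cW)$. Its limit will be the {\it spectral prior}
\[
\piS_T(\psi)=\big[\det{\rm cov}_m\{\nabla_\psi\log(f_T+\eta)\}\big]^{1/2},\qquad \piS=\piS_\infty ,
\]
which involves neither the size of the grid nor the covariates.

\section{Propriety of Approximate Reference Priors}\label{s:proper}

The theorems and the proposition of Sections \ref{s:proper} and \ref{s:conv} are proved in the Appendix.

\begin{thm}[Uniform Propriety]\label{t:proper}
There is $N_0$ such that the following hold, uniformly in $N\ge N_0$, in $T\in\{0,1,\dots,\infty\}$ and in the covariates.

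(a) For each choice of $\psi$ we have $\int\piA(\psi)\,d\psi\asymp1$. The normalized marginal density of the range satisfies $\bar\pi^{\rm AR}(\vartheta)\lesssim\vartheta$ for $\vartheta\le1$, and
\begin{equation}\label{e:tail}
\bar\pi^{\rm AR}(\vartheta)\lesssim\vartheta^{-1-d/2}(1+\vartheta/N)^{d/2-2}\qquad\text{for }\vartheta\ge1 .
\end{equation}

(b) In the basic model, \eqref{e:tail} holds with $\asymp$ in place of $\lesssim$.

(c) For every sampling design, the approximate reference posterior of $(\beta,\sigma^2,\psi)$ is proper for Lebesgue almost every $z$.
\end{thm}

For a fixed grid, the extension to a nugget also holds for the general spectral densities considered by \citet{DH}.

\begin{proposition}[General Spectral Densities]\label{p:gen}
Replace the Mat\'ern spectral density by $h_1(\om)h_2(\vartheta)\{|\om|^2+u(\vartheta)\}^{-a}$, where $h_1\ge0$ and $h_2,u$ are positive and continuously differentiable. Fix $N$ and $T<\infty$, and suppose that the truncated aliased density is positive on $\cW$. For $\psi=\vartheta$ and for $\psi=(\vartheta,\eta)$, the marginal of $\piA$ in $\vartheta$ is at most $C|u'(\vartheta)|\{1+u(\vartheta)\}^{-2}$, where $C$ may depend on $N,T,h_1$ and $a$. In particular, $\piA$ has finite mass if $u$ is monotone.
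\end{proposition}

{\bf Discussion.}
For fixed $N$, \eqref{e:tail} gives the $O(\vartheta^{-3})$ bound of \citet{DH}. Part (b) shows that the exponent $3$ is exact, but also that the best constant in that bound grows like $N^{2-d/2}$. The cubic decay starts only when $\vartheta$ is of order $N$, and the region $\vartheta\ge N$ has probability of order $M^{-1/2}$. For $1\le\vartheta\le N$ the density has order $\vartheta^{-1-d/2}$, whatever the smoothness. This is the tail of the penalized complexity prior of \citet{Fug}. Part (c) is a standard consequence of (a) and needs no expansion of $\Sigma$ for large ranges. A null set of data is also excluded in the likelihood bound of \citet{Mure}, on which \citet{DH} rely for smooth fields.

\section{Convergence to Exact Reference Priors}\label{s:conv}

We now take the design to lie in a lattice with the same spacing as the auxiliary grid. For an integer $r\ge1$ let $Q_r=\{-r,\dots,r\}^d$, $\cS^{+r}=\cS+Q_r$ and $\cS^{-r}=\{x:x+Q_r\subset\cS\}$. The assumptions are the following.

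\begin{enumerate}
\item[(D)] $\cS\subset\{1,\dots,L\}^d$, $n\ge L^d/c_0$, and $|\cS^{+r}\setminus\cS^{-r}|\le c_0rL^{d-1}$ for $1\le r\le L$.
\item[(P)] The covariates span all polynomials of degree at most $k$, for some integer $k$ with $k+1>\nu_1$.
\end{enumerate}

Assumption (D) holds for the full grid and, for large $L$, for the lattice points of $L\mathcal D$ with $\mathcal D\subset(0,1)^d$ a fixed Lipschitz domain. Assumption (P) is automatic when $\nu_1<1$. Without (P) the exact prior may be improper, so we also consider its restriction
\[
\piR_L(\psi)=\piR(\psi)\,\mathbf 1\{\vartheta\le2\sqrt\nu L\}.
\]
In what follows {\it $\pi^*$ stands for $\piR_L$ and, when (P) holds, also for the unrestricted prior $\piR$}.

\begin{thm}[Convergence]\label{t:conv}
Assume (D).

(a) For each choice of $\psi$, $\piS$ is positive and integrable. Moreover $\|\pi^*-\piS\|_1\to0$ as $L\to\infty$, and $\|\piA-\piS\|_1\to0$ as $N,T\to\infty$. Hence
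\[
\|\bar\pi^*-\bar\pi^{\rm AR}\|_1\to0\qquad\text{as }L,N,T\to\infty,
\]
with no condition on the relative sizes of $L$, $N$ and $T$.

(b) In the basic model, suppose that the mean space consists exactly of the polynomials of degree at most $k$. For large $L$, $\piR$ is proper if and only if $\nu<k+1$.
\end{thm}

For polynomial trends in the basic model, the unrestricted priors therefore merge whenever the exact prior can be normalized. To state the rate, let $r_1(L)=L^{-1/2}$, $r_2(L)=L^{-1}\log L$ and $r_3(L)=L^{-1}$.

\begin{thm}[Rate of Convergence]\label{t:rate}
Consider the basic model under (D), with $L$ and $N$ large enough.

(a) If $T=\infty$, then
\[
\left|\frac{\piR(\vartheta)}{\piA(\vartheta)}-1\right|\lesssim\frac{1+\vartheta}{\min(L,N)}\qquad\text{for }0<\vartheta\le2\sqrt\nu\min(L,N).
\]

(b) For $1\le T\le\infty$, $\ \|\bar\pi^*-\bar\pi^{\rm AR}\|_1\lesssim r_d(L)+r_d(N)+T^{-2\min(\nu,1)}$.

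(c) If $d=2$, $N\ge L$ and $T^{2\min(\nu,1)}\ge L$, then
\[
\|\bar\pi^*-\bar\pi^{\rm AR}\|_1\asymp\frac{\log n}{\sqrt n}.
\]
\end{thm}

\begin{cor}[Posteriors and Smoothness Selection]\label{c:post}
Draw $\psi$ from $\bar\pi^*$ and then $z$ from the model, with arbitrary $\beta$ and $\sigma^2$. The expected $L^1$ distance between the posteriors under $\pi^*/\sigma^2$ and $\piA/\sigma^2$ is at most $2\|\bar\pi^*-\bar\pi^{\rm AR}\|_1$. Suppose instead that $\nu$ is first drawn from a fixed distribution on finitely many values, with the normalized priors of the basic model given $\nu$. Then the expected $L^1$ distance between the two posteriors of $\nu$ obeys the bound in Theorem \ref{t:rate}(b), evaluated at the smallest value of $\nu$.
\end{cor}

\begin{proof}
Put $\varepsilon=\|\bar\pi^*-\bar\pi^{\rm AR}\|_1$. The two joint densities of $(\psi,y)$ are at distance $\varepsilon$, so the marginal densities of $y$ are at distance at most $\varepsilon$. By the triangle inequality, the conditional densities of $\psi$ are at expected distance at most $2\varepsilon$. The law of $(\beta,\sigma^2)$ given $(\psi,z)$ is the same under both priors. For the second claim, apply this argument to $(\nu,\vartheta)$.
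\end{proof}

{\bf Discussion.}
Theorem \ref{t:conv} bears on the tuning of the auxiliary grid. If its spacing is $\Delta$ times that of the design, then by rescaling the approximate prior converges to $\Delta^{-1}\piS(\vartheta/\Delta)$. No probability density on $(0,\infty)$ is invariant under a nontrivial dilation, so $\Delta=1$ is the only fixed choice for which the priors merge. The enlargement of the spacing recommended by \citet{DH} should thus be read as a finite sample correction. The proof of Theorem \ref{t:rate}(c) shows that the exact prior exceeds the approximate one on a long interval of large ranges, which agrees with the lighter tails they observed numerically. Theorem \ref{t:conv}(b) overlaps with the fixed design tail results of \citet{BDS} and \citet{Mure}, and is included to show that (P) cannot be dropped.

\section{Conclusions}

Approximate reference priors for Mat\'ern fields are proper uniformly in the auxiliary grid, and this remains true with an unknown nugget. For lattice designs they converge to the same limit as exact reference priors. Since the convergence is in total variation, it also controls the normalizing constants needed to compare values of the smoothness.

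Some questions remain. The comparison with the exact prior is restricted to lattice designs. Rates were obtained only in the basic model, and their optimality only in the plane. Finally, an unknown smoothness was confined to a compact interval, so the results complement those of \citet{HD} and do not contain them.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix: Proofs of the Results in Sections \ref{s:proper} and \ref{s:conv}}

Frequencies lie in $[-\pi,\pi]^d$, $|\om-\om'|$ is the distance on the torus, $\nabla$ acts on $\om$, and $\|\cdot\|$ is the norm of $L^2(m)$. For a finitely supported $\alpha$ on $\mathbb Z^d$ let $\hat\alpha(\om)=\sum_x\alpha_xe^{\mi x\cdot\om}$. Given a positive continuous $h$ on the torus, let $P$ be the orthogonal projection of $L^2(m)$ onto $\{h^{1/2}\hat\alpha:\alpha\in\mathbb C^{\cS}\}$. The diagonal of its kernel is
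\begin{equation}\label{e:rho}
\rho(\om)=P(\om,\om)=h(\om)\max_{\alpha\ne0}\frac{|\hat\alpha(\om)|^2}{\int|\hat\alpha|^2h\,dm}.
\end{equation}
Define $P_X$ and $\rho_X\le\rho$ in the same way, under the constraint $X^\top\alpha=0$. We use three elementary facts.

\begin{enumerate}
\item[(F1)] For $h=f+\eta$ we have $\alpha^*(\Sigma+\eta I)\alpha=\int|\hat\alpha|^2h\,dm$. Hence the $B_i$ are simultaneously unitarily equivalent to the compressions, to the range of $P_X$, of multiplication by the {\it scores} $g_i=\partial\log h/\partial\psi_i$. For $\piA$ we take $h=f_T+\eta$. The $B_i$ are then compressions of ${\rm diag}(g_i(\om):\om\in\cW)$ to a subspace of codimension $p$ that is orthogonal to the zero frequency.

\item[(F2)] $J$ is the Gram matrix of the trace--free parts of the $B_i$. We may therefore multiply $h$ by a positive function of $\psi$, and subtract from each score any quantity not depending on $\om$. By Hadamard's inequality,
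\[
(\piR)^2\le\prod_i\frac1n\int g_i^2\rho_X\,dm,\qquad
(\piA)^2\le\prod_i\frac1M\sum_{\om\in\cW\setminus\{0\}}g_i(\om)^2 .
\]

\item[(F3)] Compressing a Hermitian matrix of norm at most $\|g\|_\infty$ to a subspace of codimension $p$ changes its trace by at most $p\|g\|_\infty$, and the trace of its square by at most $2p\|g\|_\infty^2$. Indeed, in a suitable basis this deletes $p$ rows and $p$ columns.
\end{enumerate}

Call $h$ {\it $\ell$--regular} if it is positive and $C^2$ on the torus and, for a constant $C$,
\[
|\nabla\log h|\le C\ell,\qquad|\nabla^2\log h|\le C\ell^2,\qquad h(\om)/h(\om')\le C(1+\ell|\om-\om'|)^C .
\]

\begin{lemma}\label{l:trace}
Assume (D), and let $h$ be $\ell$--regular with $1\le\ell\le L$. Then $|\rho(\om)-n|\lesssim n\ell/L$ for all $\om$. If a real function $g$ satisfies
\begin{equation}\label{e:G}
|g|\le G,\qquad|g(\om)-g(\om')|\le\ell|\om-\om'|\{G(\om)+G(\om')\},
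\end{equation}
then
\[
\Big|\frac1n\tr\{(PgP)^i\}-\int g^i\,dm\Big|\lesssim\frac\ell L\|G\|^i,\qquad i=1,2 .
\]
The implied constants may also depend on the regularity constant $C$.
\end{lemma}

\begin{proof}
We may take $\ell$ to be an integer. Fix an integer $j\ge C/2$, and let $u$ be $h$ or $1/h$. Taylor's formula for $\ell|\xi|\le1$ and the ratio bound for $\ell|\xi|>1$ give
\begin{equation}\label{e:taylor}
\tfrac12\{u(\om+\xi)+u(\om-\xi)\}\le u(\om)\{1+C'(\ell|\xi|)^2+C'(\ell|\xi|)^{2j}\}.
\end{equation}
Let $\varphi$ be the $j$--fold convolution of the uniform distribution on $Q_\ell$, and let $\chi^\pm$ be the convolution of $\varphi$ with the indicator of $\cS^{\pm(j+1)\ell}$. Both functions take values in $[0,1]$, $\chi^-$ vanishes outside $\cS^{-\ell}$, and $\chi^+=1$ on $\cS^{+\ell}$. For $1\le i\le j$, their differences of order $i$ along a coordinate axis are bounded by $\ell^{-i}$.

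Put $r=(3j+1)\ell$. Outside $\cS^{+r}\setminus\cS^{-r}$ these differences vanish and $\chi^\pm=\mathbf 1_{\cS}$. That set has $O(n\ell/L)$ points, by (D) if $r\le L$ and trivially otherwise. Since $|\xi_k|\lesssim|1-e^{\mi\xi_k}|$ for each coordinate, Parseval's identity gives $\int(\ell|\xi|)^{2i}|\hat\chi^\pm|^2dm\lesssim n\ell/L$. As $|\hat\chi^\pm|^2$ is even, \eqref{e:taylor} yields
\begin{equation}\label{e:taper}
\int|\hat\chi^\pm(\xi)|^2u(\om+\xi)\,dm(\xi)\le n'u(\om),\qquad n'=n+C''n\ell/L .
\end{equation}

Let $P^\pm$ and $\rho^\pm$ be defined from $\cS^{\pm\ell}$, so that $\rho^-\le\rho\le\rho^+$. If $\alpha$ is supported on $\cS^{+\ell}$, then $\hat\alpha(\om)=\int\hat\alpha(\om+\xi)\overline{\hat\chi^+(\xi)}\,dm(\xi)$. The Cauchy--Schwarz inequality and \eqref{e:taper} with $u=1/h$ show that $\rho^+\le n'$. Next take $\alpha_x=\chi^-_xe^{-\mi x\cdot\om}$ in \eqref{e:rho} and use \eqref{e:taper} with $u=h$. This gives $\rho^-\ge(\sum\chi^-)^2/n'\ge2\sum\chi^--n'$. Thus
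\begin{equation}\label{e:sandwich}
|\rho^\pm(\om)-n|\lesssim n\ell/L .
\end{equation}
The first claim follows. So does the case $i=1$, because $\tr(PgP)=\int g\rho\,dm$.

For $i=2$, the identity $\int|P(\om,\om')|^2dm(\om')=\rho(\om)$ gives
\begin{equation}\label{e:var}
\tr\{(PgP)^2\}=\int g^2\rho\,dm-\frac12\iint\{g(\om)-g(\om')\}^2|P(\om,\om')|^2\,dm\,dm .
\end{equation}
For $x\in Q_\ell$, the projection $P_x$ defined from $\cS+x$ has kernel $e^{\mi x\cdot(\om-\om')}P(\om,\om')$. Both $P$ and $P_x$ lie between $P^-$ and $P^+$. Their difference is therefore a Hermitian contraction that vanishes on the kernel of the projection $P^+-P^-$, whence $(P-P_x)^2\le P^+-P^-$. Comparing the diagonals of these continuous kernels and using \eqref{e:sandwich},
\[
\int|1-e^{\mi x\cdot(\om-\om')}|^2|P(\om,\om')|^2dm(\om')\lesssim n\ell/L .
\]
By the formula for the Dirichlet kernel, the average of $|1-e^{\mi x\cdot\xi}|^2$ over $x\in Q_\ell$ is $\gtrsim\min(1,\ell^2|\xi|^2)$. By \eqref{e:G},
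\[
\{g(\om)-g(\om')\}^2\le2\min(1,\ell^2|\om-\om'|^2)\{G(\om)^2+G(\om')^2\}.
\]
Hence the double integral in \eqref{e:var} is $O(n\ell\|G\|^2/L)$, and the first claim handles the other term.
\end{proof}

From now on we use the coordinates $(\ka,t,\nu)$, where, as (F2) permits,
\[
h=F_T+t,\quad t=\frac{\eta}{c_\nu\ka^{2\nu}}\quad(\ka\le1);\qquad\quad
h=\frac{F_T}{F_T(0)}+t,\quad t=\frac\eta{f_T(0)}\quad(\ka>1).
\]
Coordinates that are not in $\psi$ are omitted, together with the corresponding factors in all bounds. Write $s=\ka+|\om|$ and $\ell=\max(1,1/\ka)$.

\begin{lemma}\label{l:scores}
If $T=\infty$, then $h$ is $\ell$--regular. For every $T$, after subtracting a constant from $g_t$,
\begin{align*}
&|g_\ka|\lesssim\ka s^{-2},&&|g_t|\lesssim\frac{\min\{1,(1+t)^{-1}|\om|^{-2a}\}}{1+t},&&|g_\nu|\lesssim1+\big|\log|\om|\big|&&(\ka\le1),\\
&|g_\ka|\lesssim\ka^{-3},&&|g_t|\lesssim(1+t)^{-2},&&|g_\nu|\lesssim1&&(\ka>1).
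\end{align*}
Consequently, for fixed $0<\delta\le d$ and $\ka\le1$, the integrals of $g_\ka^2$, $g_t^2$ and $g_\nu^2$ against $|\om|^{\delta-d}dm$ are at most constants times
\begin{equation}\label{e:ints}
\ka^{\delta-2},\qquad(1+t)^{-2-\delta/(2a)}\qquad\text{and}\qquad1 .
\end{equation}
\end{lemma}

\begin{proof}
Since $|\om+2\pi l|\ge|\om|$, termwise differentiation gives
\begin{equation}\label{e:der}
|\nabla^jF_T|\lesssim s^{-j}F_T,\qquad|\partial_\ka\nabla^jF_T|\lesssim\ka s^{-2-j}F_T,\qquad j=0,1,2 .
\end{equation}
Let $\ka\le1$. The terms with $l\ne0$ contribute $O(1)$ to $F_T$ and to $\partial_\nu F_T$. So $F_T\asymp s^{-2a}$ and $|\partial_\nu F_T|\lesssim(1+|\log s|)F_T$. With \eqref{e:der}, this gives the regularity and the bounds on $g_\ka$ and $g_\nu$. For $g_t$ use $1/(F_T+t)$ when $t\le1$, and $1/(F_T+t)-1/t=-F_T/\{t(F_T+t)\}$ when $t>1$.

Let $\ka>1$ and put $y_l=1+|\om+2\pi l|^2/\ka^2\asymp1+|l|^2/\ka^2$. As $2a>d$,
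\begin{equation}\label{e:size}
\ka^{2a}F_T=\sum_{|l|_\infty\le T}y_l^{-a}\asymp\sum_{|l|_\infty\le T}y_l^{-a}(1+\log y_l)\asymp\min(\ka,T+1)^d .
\end{equation}
Thus $\Phi=F_T/F_T(0)$ satisfies $\Phi\asymp1$ and $|\partial_\nu\log\Phi|\lesssim1$, and regularity follows from \eqref{e:der}. The function $\partial_\ka\log\Phi$ is even, vanishes at $0$, and has Hessian $O(\ka^{-3})$ by \eqref{e:der}. It is therefore $O(\ka^{-3})$. Finally $1/(\Phi+t)-1/(1+t)=O((1+t)^{-2})$.

The bounds \eqref{e:ints} follow in polar coordinates, since $\delta<\min(4,4a)$.
\end{proof}

\begin{lemma}\label{l:long}
Assume (D) and (P), and put $\delta=\min\{1,2(k+1-\nu_1)\}$. For $\ka\le1/L$,
\[
\rho_X(\om)\lesssim n\{1+(L|\om|)^{\delta-d}\}.
\]
\end{lemma}

\begin{proof}
Let $X^\top\alpha=0$ and $\int|\hat\alpha|^2h\,dm=1$. Let $h_L\le h$ be obtained by replacing $\ka$ with $1/L$ and keeping $t$ and $\nu$ fixed. Lemma \ref{l:trace} applied to $h_L$ gives, for all $\om$,
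\[
|\hat\alpha(\om)|^2\lesssim n/h_L(\om)\lesssim n(1+L|\om|)^{2a}/h_L(0).
\]
For $|\om|\ge1/L$ we have $h\lesssim h_L$, and the first inequality suffices.

Choose a smooth compactly supported $\zeta$ equal to $1$ on $[0,1]^d$, and let $V(\xi)=\sum_x\zeta(x/L)e^{\mi x\cdot\xi}$. Then $\hat\alpha=\hat\alpha*V$. Summation by parts gives $|\nabla^{k+1}V(\xi)|\lesssim L^{d+k+1}(1+L|\xi|)^{-a-d-1}$. Hence $|\nabla^{k+1}\hat\alpha|^2\lesssim nL^{2k+2}/h_L(0)$ on $|\om|\le1/L$. By (P), all derivatives of $\hat\alpha$ of order at most $k$ vanish at $0$. So on this ball $|\hat\alpha(\om)|^2\lesssim n(L|\om|)^{2k+2}/h_L(0)$, while $h(\om)/h_L(0)\lesssim(L|\om|)^{-2a}$. The claim follows from $2k+2-2a\ge\delta-d$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t:proper}]
(a) Grouping the frequencies by the value of $|\om|_\infty$ shows that, for nonnegative nonincreasing $G$,
\begin{equation}\label{e:sum}
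M^{-1}\sum_{\om\in\cW\setminus\{0\}}G(|\om|)\lesssim\int G(|\om|)\,dm .
\end{equation}
Put $\ka_N=\ka+1/N$. At nonzero frequencies $s\asymp\ka_N+|\om|$. Applying (F2) and \eqref{e:sum} to the majorants in Lemma \ref{l:scores}, we find a constant $\epsilon>0$ such that
\begin{equation}\label{e:major}
\piA(\ka,t,\nu)\lesssim
\begin{cases}\ka\,\ka_N^{d/2-2}(1+t)^{-1-\epsilon},&\ka\le1,\\ \ka^{-3}(1+t)^{-2},&\ka>1.\end{cases}
\end{equation}
Integrate over $t$, change variables using $|d\ka/d\vartheta|=\ka/\vartheta$, and integrate over $\nu$. This proves the upper bounds in (a) for the unnormalized prior. It remains to bound the mass from below.

Suppose that $N\to\infty$ and $T\to T_*\in\{0,1,\dots,\infty\}$. The scores of $f_T+\eta$ converge uniformly in $\om$ and locally uniformly in $\psi$. By (F3), polarization and convergence of Riemann sums,
\begin{equation}\label{e:loc}
\piA\to\piS_{T_*}\quad\text{locally uniformly in }\psi .
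\end{equation}
The limit is continuous. It is positive provided that $1$, $F_{T_*}$, $\partial_\ka F_{T_*}$ and $\partial_\nu F_{T_*}$ are linearly independent functions of $\om$. To verify this, restrict them to the first axis and continue them analytically to $|{\rm Im}\,\om_1|<\ka$. Let $\om_1=\mi v$ and $w=\ka^2-v^2\downarrow0$. The terms with $l\ne0$ stay bounded, so the last three functions are
\[
w^{-a}+O(1),\qquad-2a\ka w^{-a-1}+O(1),\qquad-w^{-a}\log w+O(1),
\]
which proves independence. Every sequence of values of $T$ has a subsequence converging in $\{0,1,\dots,\infty\}$. By \eqref{e:loc} and Fatou's lemma, $\int\piA$ therefore cannot tend to zero along any sequence with $N\to\infty$.

(b) We show that
\begin{equation}\label{e:two}
\piA(\ka)\asymp\ka\,\ka_N^{d/2-2},\qquad0<\ka\le\max(1,2\sqrt\nu).
\end{equation}
For $\ka\le1$ we have $-g_\ka\asymp\ka s^{-2}$, since $-\partial_\ka F_T/(2a\ka)$ is $F_T$ with $a$ replaced by $a+1$. Suppose that $\ka_N\le x_0$ for a small constant $x_0$. The cube $|\om|_\infty\le2\pi(p+1)\ka_N$ contains at least $(p+1)M\ka_N^d$ frequencies, and $M\ka_N^d\ge1$. By Cauchy interlacing, the compression $B$ of ${\rm diag}(-g_\ka)$ has at least $M\ka_N^d$ eigenvalues that are $\gtrsim\ka\ka_N^{-2}$. Together with \eqref{e:sum}, this gives
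\[
\frac{\tr (B^2)}M\gtrsim\ka^2\ka_N^{d-4},\qquad
0\le\frac{\tr B}M\lesssim\ka\int(\ka_N+|\om|)^{-2}dm\lesssim\ka\,\ka_N^{(d-3)/2}.
\]
For small $x_0$ the first term in \eqref{e:ref} dominates, and \eqref{e:two} follows. If $\ka_N>x_0$ and $N\ge2/x_0$, then $\ka$ lies in a fixed compact subset of $(0,\infty)$. There \eqref{e:two} follows from \eqref{e:loc} by the same subsequence argument. Changing variables to $\vartheta$ proves (b).

(c) As \eqref{e:lik} is a probability density in $y$, Tonelli's theorem and (a) show that $\int L^{\rm I}\piA\,d\psi$ is finite for almost every $y$, and hence for almost every $z$. It is also positive.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{p:gen}]
By (F2) and a rescaling of $\eta$ we may take $h=\Phi+t$, where
\[
\Phi(\om)=\sum_{|l|_\infty\le T}h_1(\om+2\pi l)\Big(\frac{1+u}{|\om+2\pi l|^2+u}\Big)^a .
\]
On the finite set $\cW\setminus\{0\}$, $\Phi$ lies between positive constants and $|\partial_u\log\Phi|\le C(1+u)^{-2}$. Thus $|g_\vartheta|\le C|u'|(1+u)^{-2}$ and $|g_t-(1+t)^{-1}|\le C(1+t)^{-2}$. Apply (F2) and integrate over $t$.
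\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t:conv}]
(a) Positivity of $\piS$ was proved above, and integrability follows from Fatou's lemma. Fix $\ka_1>1$. On $1<\ka\le\ka_1$ the ratio $t/\eta$ is bounded above and below uniformly in $T$, by \eqref{e:size}. Also $\ka\ka_N^{d/2-2}\le\ka^{d/2-1}$. So on $\{\ka\le\ka_1\}$, \eqref{e:major} provides an integrable majorant free of $N$ and $T$, while the mass of $\{\ka>\ka_1\}$ is $O(\ka_1^{-2})$. With \eqref{e:loc}, this proves $\|\piA-\piS\|_1\to0$.

For fixed $\psi$ the scores are smooth on the torus, so Lemma \ref{l:trace}, (F3) and polarization give $\pi^*(\psi)\to\piS(\psi)$. By Lemma \ref{l:trace}, $\rho_X\lesssim n$ when $\ka\ge1/L$. With Lemma \ref{l:long}, it follows that $\rho_X\lesssim n|\om|^{\delta-d}$ wherever $\pi^*>0$, where we take $\delta=1$ for $\piR_L$. By (F2), Lemma \ref{l:scores} and \eqref{e:ints}, there is $\epsilon>0$ such that $\pi^*\lesssim\ka^{\delta/2-1}(1+t)^{-1-\epsilon}$ for $\ka\le1$, and $\pi^*\lesssim\ka^{-3}(1+t)^{-2}$ for $\ka>1$. Dominated convergence completes the proof.

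(b) If $\nu<k+1$, the last majorant shows that $\piR$ is proper. Let $\nu\ge k+1$ and fix an integer $j>\nu$. For large $L$ the set $\cS^{-j}$ is nonempty. Hence differences $\alpha$ and $\alpha'$ of orders $k+1$ and $j$ along the first axis can be supported in $\cS$, and both annihilate $X$. As $\ka\downarrow0$, monotone convergence gives
\[
\int|\hat\alpha|^2F\,dm=\int|1-e^{\mi\om_1}|^{2k+2}F\,dm\to\infty ,
\]
whereas $\int|\hat\alpha'|^2F\,dm$ has a finite positive limit. The logarithmic derivatives in $\ka$ of these two integrals are Rayleigh quotients of the compression of $g_\ka$ to the range of $P_X$. They differ by at most the spread of its eigenvalues, which is at most $\sqrt{2n}\,\piR(\ka)$. So $\int_0^1\piR(\ka)\,d\ka=\infty$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t:rate}]
(a) Define
\[
\begin{array}{llll}
g=\partial_\ka\log F,&b=\ka^{d/2-1},&G=C\ka s^{-2}&\quad(\ka\le1),\\[2pt]
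g=\partial_\ka\log f,&b=|K'(\ka)|,&G=Cb&\quad(\ka>1).
\end{array}
\]
We claim that \eqref{e:G} holds for large $C$, and that
\begin{equation}\label{e:b}
\|G\|\lesssim b\asymp\piS(\ka),\qquad\|G\|_\infty\lesssim\ell^{d/2}b .
\end{equation}
For $\ka\le1$, \eqref{e:G} follows from \eqref{e:der}, because $s$ changes by at most a factor $2$ over distances up to $\ka$. The norms of $G$ are computed directly, and $\piS\asymp b$ is the limit of \eqref{e:two}.

For $\ka>1$ we have $f\asymp1$ by \eqref{e:size} and $|\nabla f|\lesssim1$ by \eqref{e:der}. Since $|K'(r)|\asymp r^\nu\mathcal K_{\nu-1}(r)\asymp r^{\nu-1/2}e^{-r}$ for $r\ge1$, the Fourier series of $f$ gives
\[
|\partial_\ka f|+|\nabla\partial_\ka f|\lesssim\sum_{x\ne0}|x|^2|K'(\ka|x|)|\lesssim b .
\]
This proves \eqref{e:G}. Keeping only the Fourier coefficients at $0$ and at one unit vector,
\[
\piS=\min_c\|g-c\|\gtrsim\min_c\|\partial_\ka f-cf\|\ge\min_c\big[c^2+\{K'(\ka)-cK(\ka)\}^2\big]^{1/2}\ge b/\sqrt2 ,
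\]
which completes the proof of \eqref{e:b}.

For $\ell\le L$, Lemma \ref{l:trace}, (F3) and \eqref{e:b} give $|(\piR)^2-(\piS)^2|\lesssim b^2\ell/L$. Now let $T=\infty$ and $\ell\le N$. On each cell of the frequency grid $G$ varies by a bounded factor, and the oscillation of $g$ is $O(\ell G/N)$. So the grid averages of $g$ and $g^2$ differ from their integrals by $O(b\ell/N)$ and $O(b^2\ell/N)$. By (F3), $|(\piA)^2-(\piS)^2|\lesssim b^2\ell/N$. Dividing by $\piS\asymp b$,
\begin{equation}\label{e:point}
|\piR-\piS|\lesssim b\ell/L\quad(\ka\ge1/L),\qquad|\piA-\piS|\lesssim b\ell/N\quad(\ka\ge1/N).
\end{equation}
Moreover $\piA\gtrsim b$ for $\ka\ge1/N$, by \eqref{e:two} if $\ka\le1$ and by \eqref{e:point} otherwise. This proves (a).

(b) Direct integration gives $\int_{1/L}^\infty(b\ell/L)\,d\ka\lesssim r_d(L)$. The interval $(0,1/L)$ has $\piS$--mass $O(L^{-d/2})$. Under (P) its $\piR$--mass is also $O(L^{-d/2})$, since on this interval (F2), \eqref{e:ints} and Lemma \ref{l:long} give
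\[
(\piR)^2\lesssim\ka^{d-2}+L^{\delta-d}\ka^{\delta-2}\lesssim L^{-d}\ka^{-2}(\ka L)^\delta .
\]
By \eqref{e:major}, $(0,1/N)$ has $\piA$--mass $O(N^{-d/2})$ for every $T$. As $L^{-d/2}\lesssim r_d(L)$, we have proved the case $T=\infty$ of
\begin{equation}\label{e:L1}
\|\pi^*-\piS\|_1\lesssim r_d(L),\qquad\|\piA-\piS\|_1\lesssim r_d(N)+T^{-2\min(\nu,1)} .
\end{equation}

For general $T$, let $v_T(\ka)$ be the standard deviation of $\partial_\ka\log F_T$ under the uniform distribution on $\cW$. By (F3) and Lemma \ref{l:scores}, $|(\piA)^2-v_T^2|\lesssim M^{-1}\min(\ka^{-2},\ka^{-6})$. Hence $|\piA-v_T|\lesssim M^{-1}\ka^{-1-d/2}$ on $[1/N,1]$, by \eqref{e:two}, and $|\piA-v_T|\lesssim M^{-1/2}\ka^{-3}$ on $(1,\infty)$. Both bounds integrate to $O(N^{-d/2})$. It therefore suffices to show that $\int|v_T-v_\infty|\,d\ka\lesssim T^{-2\nu}+T^{-2}$. Note that $|v_T-v_\infty|$ is at most the oscillation in $\om$ of $\partial_\ka\log(F_T/F)$. There are three ranges.

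If $\ka\le1$, then $F-F_T$ and its derivative in $\ka$ are $O(T^{-2\nu})$. Also $F_T\asymp F\gtrsim1$ and $|\partial_\ka(1/F)|\lesssim\ka s^{2a-2}\lesssim1$. So the oscillation is $O(T^{-2\nu})$.

If $1<\ka\le T$, then $f_T\asymp f\asymp1$ by \eqref{e:size}. Put $R=f-f_T$ and $D=\ka\partial_\ka$. For $i=0,1$, summation over $|l|_\infty>T$ gives $|D^iR|\lesssim(\ka/T)^{2\nu}$ and $|\nabla^2D^iR|\lesssim T^{-2}(\ka/T)^{2\nu}$. Since $R$ is even, the second bound also holds for $\nabla D^iR$. The Fourier series of $f$ gives $|D^if|\lesssim1$ and $|\nabla D^if|\lesssim e^{-\ka/2}$. Taking the gradient of $D\log(f_T/f)=-(f/f_T)D(R/f)$, we get
\[
|v_T-v_\infty|\lesssim\ka^{-1}(\ka/T)^{2\nu}(T^{-2}+e^{-\ka/2}),
\]
whose integral over $(1,T]$ is $O(T^{-2}+T^{-2\nu})$.

If $\ka>T$, then $v_T+v_\infty\lesssim\ka^{-3}$ by Lemma \ref{l:scores}, which contributes $O(T^{-2})$.

This proves \eqref{e:L1}. The total masses of $\pi^*$ and $\piA$ are $\asymp1$, so (b) follows.

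(c) Since $n\asymp L^2$, the upper bound is contained in (b). For the lower bound let $\ka\ge1/L$ be smaller than a suitable constant, and put
\[
\gamma(\om)=\frac{\ka^2}{\ka^2+|\om|^2},\qquad\tilde g_T=-\frac\ka{2a}\,\partial_\ka\log F_T,\qquad\nu'=\min(\nu,\tfrac12).
\]
The function $\tilde g_T$ is a weighted average of the numbers $\gamma(\om+2\pi l)$, so $0<\tilde g_T\le\gamma\le1$. We write $\tilde g=\tilde g_\infty$.

{\it Step 1: an upper bound for $\piA$.} The Fourier transform of $\gamma^2$ on $\mathbb R^2$ is $\pi\ka^2\cdot\ka|x|\mathcal K_1(\ka|x|)$, with value $\pi\ka^2$ at $0$. As $\ka N\ge1$, (F2) and Poisson summation give
\begin{equation}\label{e:up}
\Big(\frac{\ka\piA}{2a}\Big)^2\le\frac1{N^2}\sum_{\om\in(2\pi/N)\mathbb Z^2}\gamma(\om)^2\le\frac{\ka^2}{4\pi}+\frac C{N^2}.
\end{equation}

{\it Step 2: comparison of Rayleigh quotients.} For $0\ne\alpha\in\mathbb C^{\cS}$, let $\av\cdot$ denote averaging under the probability measure proportional to $|\hat\alpha|^2dm$. The Rayleigh quotient of $P\tilde gP$ at $F^{1/2}\hat\alpha$ satisfies
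\[
\mathcal R(\alpha)=\frac{\av{\tilde gF}}{\av F}\ge\frac{\av{\gamma^{a+1}}}{\av{\gamma^a}+C\ka^{2a}} .
\]
Let $w=1+\nu\gamma^2/2$, and recall that $a=\nu+1$. Both $\gamma^2$ and $\gamma^\nu/w$ are nondecreasing functions of $\gamma\in(0,1]$. The Cauchy--Schwarz inequality, followed by Chebyshev's association inequality for the measure $w|\hat\alpha|^2dm$, gives
\[
\Big(\frac{\av{\gamma^{a+1}}}{\av{\gamma^a}}\Big)^2\ge\frac{\av{\gamma^{\nu+2}}}{\av{\gamma^\nu}}\ge\frac{\av{\gamma^2w}}{\av w}=:\mathcal R_w(\alpha).
\]
Since $\ka^2\lesssim\gamma\le1$, we have $\ka^{2a}\mathcal R_w\lesssim\ka^{2a}\av{\gamma^2}\lesssim\ka^{2\min(a,2)}\av{\gamma^a}$. With $(1+x)^{-2}\ge1-2x$ this yields $\mathcal R^2\ge\mathcal R_w-C\ka^{2+2\nu'}$. Let $A[u]$ be the matrix of the form $\int|\hat\alpha|^2u\,dm$ on $\mathbb C^{\cS}$. As $\mathcal R>0$, the Courant--Fischer theorem transfers the inequality to each of the $n$ ordered eigenvalues. Summing them,
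\begin{equation}\label{e:CF}
\tr\{(P\tilde gP)^2\}\ge\tr\big(A[w]^{-1}A[\gamma^2w]\big)-Cn\ka^{2+2\nu'} .
\end{equation}

{\it Step 3: the boundary term.} The matrix $H=A[\gamma^4]-A[\gamma^2]^2$ is positive semidefinite, because $A[u]$ is a compression of multiplication by $u$. Also $A[\gamma^2w]=A[w]A[\gamma^2]+\nu H/2$ and $A[w]\le(1+\nu/2)I$. Therefore
\begin{equation}\label{e:H}
\tr\big(A[w]^{-1}A[\gamma^2w]\big)\ge n\int\gamma^2dm+\frac\nu{2+\nu}\tr H .
\end{equation}
By Parseval's identity $\tr H=\sum_xc_x^2n_x$, where $c_x=\int\gamma^2\cos(x\cdot\om)\,dm$ and $n_x=|\cS\setminus(\cS+x)|$. The function $n_x$ is subadditive in $x$ and equals $n$ when $|x|_\infty\ge L$. Hence $n_x\ge n|x|_\infty/(2L)$ for $|x|_\infty\le L$. Further,
\[
\int\gamma^2dm=\frac{\ka^2}{4\pi}-O(\ka^4),\qquad\Big|c_x-\int\gamma^2dm\Big|\le|x|\int|\om|\gamma^2dm\lesssim|x|\ka^3 .
\]
So $c_x\gtrsim\ka^2$ for $|x|\le c/\ka$, where $c\le1$ is a small constant. Summing over these $x$ gives $\tr H\gtrsim n\ka/L$.

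{\it Step 4: conclusion.} Since $\rho\lesssim n$, we have $0\le n^{-1}\tr(P_X\tilde gP_X)\lesssim\int\gamma\,dm\lesssim\ka^{3/2}$. Combining this with (F3), \eqref{e:CF} and \eqref{e:H},
\begin{equation}\label{e:low}
\Big(\frac{\ka\piR}{2a}\Big)^2\ge\frac{\ka^2}{4\pi}+\frac{c'\ka}L-C\big(L^{-2}+\ka^{2+2\nu'}\big).
\end{equation}
Let $I=[C_1/L,\ c_1L^{-1/(1+2\nu')}]$, with $C_1$ large and $c_1$ small. On $I$, \eqref{e:up}, \eqref{e:low} and $N\ge L$ give $(\piR)^2-(\piA)^2\gtrsim1/(\ka L)$. Also $\piR+\piA\lesssim1$ there, by \eqref{e:major} and \eqref{e:point}. Thus
\[
\int_I(\pi^*-\piA)\,d\ka\gtrsim\int_I\frac{d\ka}{\ka L}\gtrsim\frac{\log L}L,\qquad\text{while}\qquad\int_I\piA\,d\ka\to0 .
\]
Let $Z^*$ and $Z$ be the total masses of $\pi^*$ and $\piA$. Both are $\asymp1$, and $|Z^*-Z|\lesssim L^{-1}\log L$ by \eqref{e:L1}. For large $L$ it follows that
\[
\|\bar\pi^*-\bar\pi^{\rm AR}\|_1\ge\frac1{Z^*}\int_I(\pi^*-\piA)\,d\ka-\Big|\frac1{Z^*}-\frac1Z\Big|\int_I\piA\,d\ka\gtrsim\frac{\log L}L .\qedhere
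\]
\end{proof}

\end{document}
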